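\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Convergence Proof for the Non-Euclidean Gradient Projection Newton Pursuit Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Chen, Han, Lv and Yao that the Bregman gradient projection Newton pursuit method (BGPNP) converges to a stationary point, identifies its support, eventually accepts every Newton step, and has a Q-quadratic rate. The proof follows the exact minimizer of the objective on the current coordinate subspace. These minimizers take finitely many values, and one inequality shows that their increments tend to zero, so they are eventually constant. Full and linear convergence follow at once, and the quadratic rate reduces to the classical Newton estimate. No hypothesis is added, and the linear rate no longer requires the limit to have exactly $s$ nonzero entries.
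\end{abstract}

\section{Introduction}

Many models in signal recovery, statistics and finance ask for a good decision that involves only a few variables. They lead to the problem
\begin{equation}\label{P}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad \|x\|_0\le s,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. The standard first-order method for \eqref{P} is iterative hard thresholding \cite{BE,BD}. Zhou \cite{Zhou} accelerated it by Newton steps on the current support, and proved global and quadratic convergence of the resulting method. Chen, Han, Lv and Yao \cite{CHLY} replaced the Euclidean distance by a Bregman distance, in the relative smoothness setting of \cite{BBT}. Their main result is that this method, BGPNP, converges \cite[Theorem 4.1]{CHLY} and does so quadratically \cite[Theorem 5.1]{CHLY}. They also obtained linear rates when the limit satisfies $\|x^*\|_0=s$, and asked whether this condition and convexity can be dispensed with.

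The proofs in \cite{CHLY,Zhou} share one plan. Accumulation points are shown to be stationary and then isolated. Convergence of the whole sequence comes from a lemma of Mor\'e and Sorensen \cite[Lemma 4.10]{MS} in \cite{Zhou}, and from an annulus-crossing argument in \cite{CHLY}. Each rate in \cite{CHLY} then needs its own estimate for the projection step.

Other routes exist for related methods. Akta\c{s} and P{\i}nar \cite{AP} studied weighted hard thresholding by trapping the iterates near an accumulation point, with separate arguments for $\|x^*\|_0=s$ and $\|x^*\|_0<s$. Alcantara and Lee \cite{AL} viewed the feasible set as a finite union of subspaces. They obtained linear and quadratic rates in the Euclidean case, under a uniqueness or Kurdyka--\L{}ojasiewicz (KL) condition at an accumulation point. The KL theory of Bolte et al.\ \cite{BSTV} and of Li and Pong \cite{LP} is a general tool for full and linear convergence. All these arguments begin by analyzing accumulation points.

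We begin instead with the minimizer $w^k$ of $f$ on the subspace selected at iteration $k$. The contributions are the following.
\begin{enumerate}
\item[(i)] One inequality, \eqref{key}, shows that $w^k$ is eventually constant. This produces the limit $x^*$, together with the fact that $x^*$ minimizes $f$ on every subspace selected from then on. No subsequence, isolation lemma or KL inequality is used, and the size of the support of $x^*$ plays no role.
\item[(ii)] The same inequality is the linear rate. It needs neither $\|x^*\|_0=s$ nor a Lipschitz hypothesis on the gradient of the kernel.
\item[(iii)] In the quadratic rate, the error bound for the Bregman projection follows in one line from the fact that this step does not increase $f$.
\end{enumerate}
The ingredients are classical. Testing the model on a segment toward a minimizer is Nesterov's device \cite{Nes}, and comparison with a point on the current support also occurs in \cite{AP}. Beck and Eldar \cite{BE} combined vanishing steps with the finiteness of the set of subspace minimizers, applied to accumulation points. The simplification comes from attaching such a minimizer to every iterate.

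Section 2 fixes the hypotheses, and Section 3 proves two lemmas on the projection step. Section 4 treats full and linear convergence, and Section 5 treats quadratic convergence. No result of \cite{CHLY,Zhou} is used.

\section{Preliminaries}

Let $1\le s\le n$, $f\in C^2(\R^n)$ and $S=\{x:\|x\|_0\le s\}$. For an index set $\Gamma$, put $\R^n_\Gamma=\{x:\supp(x)\subseteq\Gamma\}$. We write $x_\Gamma$, $\nabla_\Gamma f$ and $\nabla^2_{\Gamma\Gamma}f$ for the corresponding subvectors and principal submatrix. Norms are Euclidean or spectral.

\subsection{Bregman Distance}

For a differentiable function $\phi$, set
\[
D_\phi(z,x)=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle .
\]
The following hypotheses, which are those of \cite[Theorem 4.1]{CHLY}, are in force throughout.

\begin{assumption}\label{A}
The kernel $h$ is a Legendre function with $S\subseteq\operatorname{int}\operatorname{dom}h$. There are $\iota,l,L>0$ such that, for all $x,z\in\operatorname{int}\operatorname{dom}h$,
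\begin{equation}\label{hyp}
\frac{\iota}{2}\|z-x\|^2\le D_h(z,x),\qquad
lD_h(z,x)\le D_f(z,x)\le LD_h(z,x).
\end{equation}
\end{assumption}

In the terminology of \cite{CHLY}, the three inequalities are the strong convexity of $h$, the Legendre strong convexity of $f$, and the LC condition. The convex hull of $S$ is $\R^n$, so $h$ is finite and differentiable everywhere. For such a strongly convex function, $\nabla h$ is a continuous bijection of $\R^n$ with inverse $\nabla h^*$ \cite[Corollary 25.5.1 and Theorem 26.5]{Roc}. By \eqref{hyp}, $l\le L$ and $f$ is strongly convex with constant
\[
\mu:=l\iota .
\]

\subsection{Key Definitions}

For $\lambda>0$, the Bregman sparse gradient projection of $x$ is the set
\[
T_\lambda(x)=\arg\min_{z\in S}D_h\big(z,\nabla h^*(\nabla h(x)-\lambda\nabla f(x))\big).
\]
It is nonempty, because a continuous coercive function is minimized over a closed set.

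\begin{definition}{\rm\cite{CHLY}}
A point $x^*$ is stationary for \eqref{P} if $x^*\in T_\lambda(x^*)$ for some $\lambda>0$.
\end{definition}

\begin{definition}{\rm(cf.\ \cite{CHLY,Zhou})}
The function $f$ is locally $s$-restricted Hessian Lipschitz continuous ($s$-RHLC) at $x^*$ with constant $M_s^*>0$ if
\[
\|\nabla^2_{\Gamma\Gamma}f(y)-\nabla^2_{\Gamma\Gamma}f(z)\|\le M_s^*\|y-z\|
\]
whenever $|\Gamma|=s$, $\Gamma\supseteq\supp(x^*)$, and $y,z\in\R^n_\Gamma$ are close enough to $x^*$.
\end{definition}

The versions in \cite{CHLY,Zhou} require this inequality for more pairs $y,z$, so they imply the one above.

\section{Characterizations of the Bregman Sparse Gradient Projection}

We first describe $T_\lambda$ through the usual model
\[
Q_\lambda(z,x)=f(x)+\langle\nabla f(x),z-x\rangle+\frac1\lambda D_h(z,x).
\]

\begin{lemma}\label{L1}
For all $x\in\R^n$ and $\lambda>0$, $T_\lambda(x)=\arg\min_{z\in S}Q_\lambda(z,x)$. In particular, a stationary point $x^*$ with $\|x^*\|_0<s$ satisfies $\nabla f(x^*)=0$.
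\end{lemma}

\begin{proof}
Let $p=\nabla h(x)-\lambda\nabla f(x)$. Both $D_h(z,\nabla h^*(p))$ and $\lambda Q_\lambda(z,x)$ equal $h(z)-\langle p,z\rangle$ up to terms independent of $z$. This proves the first claim. If $\|x^*\|_0<s$, then $S$ contains every coordinate line through $x^*$. Hence the gradient of $Q_\lambda(\cdot,x^*)$ at its minimizer $x^*$, which is $\nabla f(x^*)$, vanishes.
\end{proof}

The next lemma says that one step gains a fixed fraction of the decrease available along a feasible segment.

\begin{lemma}\label{L2}
Let $x\in S$, $0<\lambda\le 1/(L+\sigma)$ with $\sigma>0$, and $u\in T_\lambda(x)$.
\begin{enumerate}
\item[\rm(i)] $f(u)\le f(x)-\sigma D_h(u,x)$.
\item[\rm(ii)] Suppose that $[x,w]\subseteq S$ and that $D_h(z,x)\le\frac{\varsigma}{2}\|z-x\|^2$ for all $z\in[x,w]$, where $\varsigma\ge\iota$. Then $c=\lambda\mu/\varsigma$ lies in $(0,1)$ and
\[
f(x)-f(u)\ge c\,\big(f(x)-f(w)\big).
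\]
\end{enumerate}
\end{lemma}

\begin{proof}
By $D_f\le LD_h$ and Lemma \ref{L1},
\[
f(u)+\sigma D_h(u,x)\le Q_\lambda(u,x)\le Q_\lambda(z,x),\qquad\forall z\in S.
\]
The choice $z=x$ gives (i). In (ii) we have $c\le\lambda l\le\lambda L<1$, so we may choose $z=x+c(w-x)$. Since $\varsigma c/\lambda=\mu$, this gives
\[
f(u)\le f(x)+c\Big[\langle\nabla f(x),w-x\rangle+\frac{\mu}{2}\|w-x\|^2\Big].
\]
By strong convexity, the bracket is at most $f(w)-f(x)$.
\end{proof}

\section{The Non-Euclidean Gradient Projection Newton Pursuit Method}

We recall the method of \cite{CHLY}. Its stopping rule is omitted, since the theorems concern infinite sequences.

\begin{algorithm}[H]
\caption{BGPNP \cite{CHLY}}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$, $\tau,\sigma,\kappa>0$, $\gamma\in(0,1)$.
\For{$k=0,1,\dots$}
\State \textbf{Projection.} Let $\alpha_k$ be the first of $\tau,\tau\gamma,\tau\gamma^2,\dots$ such that $\alpha_k\le1/(L+\sigma)$ and the selected point $u^k\in T_{\alpha_k}(x^k)$ satisfies
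\[
f(u^k)\le f(x^k)-\sigma D_h(u^k,x^k).
\]
\State Choose $\Gamma_k\supseteq\supp(u^k)$ with $|\Gamma_k|=s$. Put $g^k=\nabla f(u^k)$ and $H_k=\nabla^2_{\Gamma_k\Gamma_k}f(u^k)$.
\State \textbf{Newton pursuit.} This step is \emph{activated} if $\supp(x^k)=\Gamma_k$ or $\|g^k\|<\kappa$. It computes $v^k\in\R^n_{\Gamma_k}$ from
\[
H_k(v^k-u^k)_{\Gamma_k}=-g^k_{\Gamma_k},
\]
and is \emph{accepted} if $f(v^k)\le f(u^k)-\sigma D_h(v^k,u^k)$.
\State Put $x^{k+1}=v^k$ if the step is activated and accepted, and $x^{k+1}=u^k$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

Fix an infinite sequence $\{x^k\}$ generated by BGPNP. For $k\ge1$ we have $x^k\in S$, so Lemma \ref{L2}(i) shows that $\alpha_k$ equals the constant
\[
\alpha:=\max\{\tau\gamma^q:\ q=0,1,\dots,\ \tau\gamma^q\le 1/(L+\sigma)\}.
\]

\subsection{Convergence Analysis}

The two descent tests and the strong convexity of $h$ give
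\begin{equation}\label{descent}
\delta_k:=f(x^k)-f(x^{k+1})\ge\frac{\sigma\iota}{2}\big(\|u^k-x^k\|^2+\|x^{k+1}-u^k\|^2\big).
\end{equation}
Since $f$ is bounded below, $\delta_k\to0$. Now define
\[
E_k=\R^n_{\Gamma_k},\qquad w^k=\arg\min_{x\in E_k}f(x).
\]
The set $\mathcal L=\{x\in S:f(x)\le f(x^0)\}$ is compact. Each $\mathcal L\cap E_k$ is convex and contains $u^k$, $x^{k+1}$ and $w^k$. With $M=\max_{\mathcal L}\|\nabla^2f\|\ge\mu$, Taylor's formula gives
\begin{equation}\label{taylor}
lD_h(z,x)\le D_f(z,x)\le\frac M2\|z-x\|^2,\qquad\forall x,z\in\mathcal L\cap E_k.
\end{equation}
As $\nabla_{\Gamma_k}f(w^k)=0$, we have $f(x)-f(w^k)=D_f(x,w^k)$ on $E_k$, and therefore
\begin{equation}\label{growth}
\frac\mu2\|x-w^k\|^2\le f(x)-f(w^k)\le\frac M2\|x-w^k\|^2,\qquad\forall x\in\mathcal L\cap E_k.
\end{equation}

\begin{theorem}[Full convergence]\label{T1}
There is a stationary point $x^*$ of \eqref{P} such that $x^k\to x^*$, $u^k\to x^*$, and $w^k=x^*$ for all large $k$.
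\end{theorem}

\begin{proof}
Let $k\ge1$. By \eqref{taylor}, Lemma \ref{L2}(ii) applies to the segment $[x^k,w^{k-1}]\subseteq\mathcal L\cap E_{k-1}$ with $\varsigma=M/l$. Since $f(x^{k+1})\le f(u^k)$, it yields
\begin{equation}\label{key}
c\,\big(f(x^k)-f(w^{k-1})\big)\le\delta_k,\qquad c=\frac{\alpha l\mu}{M}\in(0,1).
\end{equation}
Thus $x^k-w^{k-1}\to0$ by \eqref{growth}, while $u^k-x^k\to0$ and $x^{k+1}-x^k\to0$ by \eqref{descent}. Hence
\[
w^k-w^{k-1}=(w^k-x^{k+1})+(x^{k+1}-x^k)+(x^k-w^{k-1})\to0 .
\]
But $w^k$ is determined by $\Gamma_k$, so it takes finitely many values. It is therefore eventually equal to one point $x^*\in S$, and $x^k,u^k\to x^*$. Letting $k\to\infty$ in $Q_\alpha(u^k,x^k)\le Q_\alpha(z,x^k)$ for each $z\in S$ shows that $x^*\in T_\alpha(x^*)$.
\end{proof}

\subsection{Linear Convergence}

The linear rate is obtained by reading \eqref{key} again, now with $w^{k-1}=x^*$.

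\begin{theorem}[Linear convergence rate]\label{T2}
Let $c$ be as in \eqref{key}. There is $K$ such that, for all $k\ge K$,
\begin{align}
0\le f(x^k)-f(x^*)&\le(1-c)^{k-K}\big(f(x^K)-f(x^*)\big),\label{lin1}\\
\|u^k-x^k\|^2+\|x^{k+1}-u^k\|^2&\le\frac{2}{\sigma\iota}(1-c)^{k-K}\big(f(x^K)-f(x^*)\big).\label{lin2}
\end{align}
If $\|x^*\|_0=s$ and $\nabla h$ is $\varsigma$-Lipschitz on a neighborhood of $x^*$ in $\R^n_{\supp(x^*)}$, the same holds with $c=\alpha\mu/\varsigma$.
\end{theorem}

\begin{proof}
Choose $K\ge1$ with $w^{k-1}=x^*$ for $k\ge K$. Then \eqref{key} reads
\[
f(x^{k+1})-f(x^*)\le(1-c)\big(f(x^k)-f(x^*)\big).
\]
As $f(x^k)\downarrow f(x^*)$, this proves \eqref{lin1}. Also $\delta_k\le f(x^k)-f(x^*)$, so \eqref{descent} gives \eqref{lin2}.

Under the additional hypothesis, $\varsigma\ge\iota$ by \eqref{hyp}. For large $k$ we have $\Gamma_{k-1}=\supp(x^*)$, and $[x^k,x^*]$ lies in the given neighborhood. So Lemma \ref{L2}(ii) applies with this $\varsigma$, and \eqref{key} holds with $c=\alpha\mu/\varsigma$.
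\end{proof}

\begin{remark}
Both proofs remain valid if Newton steps are skipped. With $x^{k+1}=u^k$, which is the setting of \cite[Section 4.2]{CHLY}, the bounds \eqref{lin1} and \eqref{lin2} are those of \cite[Theorems 4.2 and 4.3]{CHLY}. The constant proved there is $\min\{1/2,\sigma l\iota^2\underline\alpha^2/\varsigma^2\}$, where $\underline\alpha=\min\{\tau,\gamma/(L+\sigma)\}\le\alpha$. It is smaller than $\alpha\mu/\varsigma$, because $\sigma\alpha<1$ and $\iota\le\varsigma$. So the rate above is sharper.
\end{remark}

\section{Locally Quadratic Convergence}

By Theorem \ref{T1}, the subspaces $E_k$ may keep changing, but eventually they all have the same minimizer. Each Newton step is then an ordinary Newton step toward $x^*$. This gives \cite[Theorem 5.1]{CHLY}.

\begin{theorem}[Locally quadratic convergence]\label{T3}
Let $x^*$ be the limit of $\{x^k\}$. Suppose that $0<\sigma<l$ and that $f$ is locally $s$-RHLC at $x^*$ with constant $M_s^*$. Then the following hold for all large $k$.
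\begin{enumerate}
\item[\rm(i)] $\supp(x^*)\subseteq\supp(x^k)\cap\Gamma_k$. If $\|x^*\|_0=s$, then $\supp(x^*)=\supp(x^k)=\Gamma_k$.
\item[\rm(ii)] The Newton pursuit step is activated and accepted.
\item[\rm(iii)] $\displaystyle\|x^{k+1}-x^*\|\le\frac{M_s^*M}{2\mu^2}\|x^k-x^*\|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $k$ is large. In particular $w^{k-1}=w^k=x^*$, so $x^*\in E_k$ and $\nabla_{\Gamma_k}f(x^*)=0$.

(i) The inclusion follows from $x^k\to x^*$ and $x^*\in E_k$. The equalities follow because $\supp(x^k)$ and $\Gamma_k$ have at most $s$ elements.

(ii) If $\|x^*\|_0=s$, the step is activated by (i). Otherwise it is activated because $g^k\to\nabla f(x^*)=0$, by Lemma \ref{L1}. Since $H_k\succeq\mu I$, the point $v^k$ is well defined. With $e=u^k-x^*\in E_k$,
\[
H_k(v^k-x^*)_{\Gamma_k}=H_ke_{\Gamma_k}-g^k_{\Gamma_k}
=\int_0^1\big[H_k-\nabla^2_{\Gamma_k\Gamma_k}f(u^k-te)\big]e_{\Gamma_k}\,dt .
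\]
The integrand has norm at most $tM_s^*\|e\|^2$, so
\begin{equation}\label{newton}
\|v^k-x^*\|\le\frac{M_s^*}{2\mu}\|u^k-x^*\|^2 .
\end{equation}
In particular, $v^k\to x^*$. Put $d=v^k-u^k\in E_k$. The Newton equation and Taylor's formula give, for some $\xi^k\in[u^k,v^k]$,
\[
-\langle g^k,d\rangle=\langle d,\nabla^2f(u^k)d\rangle,\qquad
2D_f(v^k,u^k)=\langle d,\nabla^2f(\xi^k)d\rangle .
\]
Let $\varepsilon_k=\|\nabla^2f(u^k)-\nabla^2f(\xi^k)\|$, which tends to $0$. By \eqref{hyp},
\begin{align*}
f(u^k)-f(v^k)&=-\langle g^k,d\rangle-D_f(v^k,u^k)\\
&\ge D_f(v^k,u^k)-\varepsilon_k\|d\|^2
\ge\Big(l-\frac{2\varepsilon_k}{\iota}\Big)D_h(v^k,u^k).
\end{align*}
Since $\sigma<l$, the step is accepted for large $k$.

(iii) Apply \eqref{growth} to $u^k\in E_k$ and to $x^k\in E_{k-1}$:
\begin{equation}\label{sandwich}
\frac\mu2\|u^k-x^*\|^2\le f(u^k)-f(x^*)\le f(x^k)-f(x^*)\le\frac M2\|x^k-x^*\|^2 .
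\end{equation}
Substituting this into \eqref{newton}, with $x^{k+1}=v^k$, finishes the proof.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[\rm(i)] Estimate \eqref{newton} is the textbook one \cite[Theorem 3.5]{NW}. The activation argument is that of \cite{Zhou}, and the acceptance argument condenses that of \cite{CHLY}.
\item[\rm(ii)] Line \eqref{sandwich} replaces the bound $\|u^k-x^*\|\le C_0\|x^k-x^*\|$, which \cite{CHLY} derives from the optimality of the Bregman projection by solving a quadratic inequality. For large $k$, $M$ may be replaced in \eqref{sandwich} by any bound $M_f$ for $\|\nabla^2f\|$ near $x^*$. The constant of \cite{CHLY} satisfies $C_0^2>M_f/\mu$, so nothing is lost in the quadratic constant.
\item[\rm(iii)] The proofs need $lD_h\le D_f$ only for two points of a common subspace $\R^n_\Gamma$ with $|\Gamma|=s$, and $D_f\le LD_h$ only for two points of $S$. The three theorems therefore hold under these restricted forms of \eqref{hyp}. For $h=\frac12\|\cdot\|^2$, those forms follow from the restricted strong convexity and smoothness assumed in \cite{Zhou}.
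\end{enumerate}
\end{remark}

\section{Conclusions}

The convergence theory of BGPNP rests on the fact that the minimizer of $f$ on the selected subspace changes only finitely often. Inequality \eqref{key} proves this fact and the linear rate together, and monotonicity of $f$ carries Newton's quadratic estimate over to the full iteration. Of the two restrictions on the linear rate questioned in \cite{CHLY}, the condition $\|x^*\|_0=s$ is removed. Convexity on the coordinate subspaces remains essential to this argument.

\end{document}
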